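\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\bL}{\underline{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Lev}{\mathrm{Lev}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Spa}{\mathrm{Sp}}
\newcommand{\Den}{\mathrm{De}}
\DeclareMathOperator{\diag}{diag}

\title{Pseudo-inverses of structured matrices\\ and sparse linear systems}
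\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted Vandermonde matrix has displacement rank one. The worst-case cost
of applying its Moore-Penrose inverse is studied here when the $m$ nodes lie on
a fixed real algebraic curve in the complex plane. On a rational lemniscate the
cost is nearly linear. On every other curve the problem is, up to a nearly
linear overhead, at least as hard as a dense system of order proportional to
$\sqrt m$. On a polygon with an angle incommensurable with $\pi$, or on a generic
curve of degree at least three, it has the same complexity exponent as the
solution of arbitrary sparse linear systems. Cost means border arithmetic
complexity, so the lower bounds cover exact algorithms, but not methods whose
cost grows with the accuracy. The comparisons are unconditional. They give
superlinear bounds under hypotheses on dense or sparse systems.
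\end{abstract}

\noindent{\bf AMS subject classifications.} 15A09, 15B05, 65F20, 68Q17, 68W30.

\section{Introduction}
Polynomials are fitted to data at complex points in many applications. In the
inversion of nonuniform Fourier transforms the points lie on the unit circle
\cite{WEB}. In conformal mapping and in Laplace problems they are spread over
the boundary of a plane domain \cite{BNT}. In each case one applies the
Moore-Penrose (MP) inverse $A^-$ of an $m\times n$ matrix with entries
$u_iz_i^j$, $0\le j<n$. This matrix satisfies
\[
A-ZAS^*=ue_1^*,
\]
where $Z$ is the diagonal matrix of the nodes $z_i$ and $S$ is the lower shift.
In the terminology of \cite{C95}, it has displacement rank one with respect to
the pattern $\{Z,S^*\}$.

A small displacement rank is inherited by the ordinary inverse whatever the
pattern \cite{KKM,C95}, and a square Vandermonde system is solved in
$O(m\log^2m)$ operations wherever its nodes are \cite{Pan}. The corresponding
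results for MP inverses need additional hypotheses. Following \cite{CL}, Comon
\cite{C95} bounded the displacement rank of $A^-$ when $A$ and the pattern share
a symmetry, and also when $A$ has full rank and $A^*$ is structured for the dual
pattern. The bound of Heinig and Hellinger \cite{HH} involves the displacement
ranks of $A$ for both the pattern and its adjoint. Similarly, the classical fast
methods for polynomial least squares take the nodes on a line or on a circle
\cite{BVB}. For general nodes, conjugate gradients terminate after
$O(nm\log^2m)$ operations. We know of no exact method that is subquadratic when
$n$ is proportional to $m$, and of no earlier result explaining why one is
missing.

Comon ends his paper by suggesting that in most cases pseudo-inversion should do
little more than double the displacement rank, and by asking for algorithms of
matching complexity. The question addressed here is how far such a program can
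be carried once the additional hypotheses are dropped. To show that $A^-$ has a
large displacement rank for one pattern would not answer it, since another
pattern or an unrelated method might succeed. The cost itself must therefore be
bounded from below.

Let the nodes be constants on a real algebraic curve $\Gamma$, and let
$m^{\lambda+o(1)}$ be the worst-case cost of computing $A^-b$ from $u$ and $b$.
Cost is measured by border complexity, that is, by the length of programs that
reach arbitrary accuracy in a fixed number of operations. In the same model, let
$\sigma$ be the exponent of sparse systems in terms of their number of nonzero
entries, and $\tau$ that of dense systems in terms of their order. The best
upper bounds known to us are $\sigma\le2$ \cite{W} and $\tau\le\omega$, the
exponent of matrix multiplication. It will be proved that $\lambda\le\sigma$
always, and that the following holds.
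\begin{center}
\begin{tabular}{ll}
\hline
$\Gamma$ lies on a rational lemniscate $|R(z)|=1$ & $\lambda=1$\\
$\Gamma$ is any other curve, such as a non-circular ellipse & $\lambda\ge\tau/2$\\
$\Gamma$ is any polygon & $\lambda\ge2\sigma/3$\\
$\Gamma$ is a polygon with an angle outside $\pi\QQ$ & $\lambda=\sigma$\\
$\Gamma$ is an arc of a generic curve of degree at least 3 & $\lambda=\sigma$\\
\hline
\end{tabular}
\end{center}
The first line follows from standard techniques, and the others are the
contribution of this paper. For instance, an exact $O(m^{1.99})$ method for nodes
on the triangle with sides 3, 4, 5 would give $\sigma\le1.99$. Unweighted
polynomial fitting, with arbitrary complex nodes as inputs, also has exponent
exactly $\sigma$. Off lemniscates, the diagonal of the projector $AA^-$ has
exponent at least $\omega/2$.

The proofs start from the observation that an arithmetic program cannot
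distinguish $\bar z$ from the other solutions $y$ of the equation $F(z,y)=0$ of
the curve. These solutions define a graph, which is that of the Schwarz
reflections in $\Gamma$ \cite{D}. An arbitrary linear system is then laid out
along this graph, and the faster the graph grows, the fewer nodes are needed.

The comparison of a special class of systems with all sparse systems follows
Kyng and Zhang \cite{KZ}, who treated approximate solvers for generalizations of
graph Laplacians; see \cite{Au} for a recent result of the same type. Bafna and
Vyas \cite{BV} derive a quadratic lower bound for sparse systems on the real RAM
from a conjecture on rank computation. The hypothesis $\sigma=2$ is the analogue
of that bound in the present nonuniform model, and is not claimed to follow from
it. Border complexity and its closure properties are standard tools
\cite{Bini,BCS}.

Section 2 fixes the model and introduces the graph of a curve. Upper bounds are
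collected in section 3. Section 4 contains the embedding of a linear system in a
least squares problem, and the lower bounds are drawn from it in section 5.

\section{Definitions and first properties}
Transposition is denoted by $({}^T)$ and conjugate transposition by $({}^*)$.
For $x\in\CC^m$, let $D(x)$ be the diagonal matrix with entries $x_i$, and let
$V(x)$ be the $m\times n$ matrix $(x_i^j)$, $0\le j<n$. For $x,y\in\CC^m$, put
\begin{equation}\label{eq:maps}
\begin{aligned}
G_{x,y}(w)&=V(y)^TD(w)V(x),\\
\Phi_{x,y}(w,c)&=G_{x,y}(w)^{-1}V(y)^Tc,\\
h_{x,y}(w)&=\diag\{D(w)V(x)G_{x,y}(w)^{-1}V(y)^T\},
\end{aligned}
\end{equation}
where $\diag$ extracts the diagonal. Let $A=D(u)V(z)$ have full column rank, and
let $w_i=|u_i|^2$. Then $A^-b=\Phi_{z,\bar z}(w,D(\bar u)b)$, and
$h_{z,\bar z}(w)$ is the diagonal of $AA^-$, whose entries are known as leverage
scores. In particular $V(z)^-c=\Phi_{z,\bar z}(\one,c)$, where $\one$ is the
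vector of ones.

A rational map will be represented as $f=P/Q$, where $P$ is a vector of complex
polynomials and $Q$ is a nonzero polynomial. The maps in (\ref{eq:maps}), and
solutions of linear systems in general, are represented by Cramer's rule.

\begin{definition}
The complexity $L(f)$ is the least number of operations $+,-,\times,\div$ in a
straight-line program computing $f$ from its inputs and from arbitrary complex
constants. We write $f_\nu\to f$ if the $f_\nu$ have representations of bounded
degree whose coefficients converge to those of a representation of $f$. The
{\em border complexity} $\bL(f)$ is the least $\ell$ such that $f_\nu\to f$ for
some sequence with $L(f_\nu)\le\ell$.
\end{definition}

Clearly $\bL\le L$. The next lemma gathers the closure properties in the form
needed for rational maps.

\begin{lemma}\label{le:border}
{\rm(a)} Fix $\ell$, the numbers of inputs and outputs, and a bound on the
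degrees of $P$ and $Q$. For $Q\ne0$, the condition $\bL(P/Q)\le\ell$ is
equivalent to a system of polynomial equations over $\QQ$ in the coefficients of
$P$ and $Q$.

{\rm(b)} If $f_\nu\to f$ and $\bL(f_\nu)\le\ell$ for all $\nu$, then
$\bL(f)\le\ell$.

{\rm(c)} Let $f=P/Q$ have $q$ inputs. Let $\phi$ be a polynomial map with
$Q\circ\phi\ne0$, and let $\psi$ be a linear map. If $\phi$ and $\psi$ are
computed without division in a total of $\ell'$ operations, then
$\bL(\psi\circ f\circ\phi)\le\bL(f)+\ell'+q$.
\end{lemma}

\begin{proof}
The results of a program of length $\ell$ can be put over a common denominator
with all degrees at most $2^\ell$, since an operation at most doubles the
degrees. In the projective space of pairs $(P',Q')$ of degree at most $2^\ell$,
let $\Sigma$ be the set where $Q'\ne0$ and $L(P'/Q')\le\ell$. Apart from the
values of the constants, there are finitely many programs of length at most
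$\ell$. For each of them, the statement that it never divides by the zero
function and outputs $P'/Q'$ is a Boolean combination of polynomial equations
over $\QQ$, in the constants and the coefficients of $P',Q'$. By Chevalley's
theorem $\Sigma$ is constructible over $\QQ$. Its closure $\overline\Sigma$ in the
usual topology is therefore Zariski closed \cite{Mu}, and defined over $\QQ$.

We claim that $\bL(P/Q)\le\ell$ if and only if $PQ'=P'Q$ for some
$(P',Q')\in\overline\Sigma$. If such a pair exists, then $Q'\ne0$, for otherwise
$P'$ would vanish too. Hence $P/Q=P'/Q'$ is a limit of the required kind.
Conversely, let $f_\nu\to P/Q$ with $L(f_\nu)\le\ell$. Represent each $f_\nu$ by
a point of $\Sigma$, extract a convergent subsequence, and pass to the limit in
the cross-multiplied identity between the two representations of $f_\nu$. This
proves the claim. Elimination of the projective variable $(P',Q')$ yields (a),
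and (b) follows from (a) by continuity.

For (c), take $f_\nu\to f$ with programs of length at most $\bL(f)$. Each of
these programs can be executed at all points outside a hypersurface. Fix a point
$a$. For a dense set of $t\in\CC^q$, the point $\phi(a)+t$ avoids these countably
many hypersurfaces and the zeros of the limiting denominator. For such $t$, the
maps $\psi\circ f_\nu\circ(\phi+t)$ have programs of the announced length and
tend to $\psi\circ f\circ(\phi+t)$. Now let $t\to0$ and use (b).
\end{proof}

\begin{definition}
For an infinite set $\Gamma\subset\CC$, define
\[
\Sol_\Gamma(m)=\max\bL(\Phi_{z,\bar z}),\qquad
\App_\Gamma(m)=\max\bL(\Phi_{z,\bar z}(\one,\cdot)),\qquad
\Lev_\Gamma(m)=\max\bL(h_{z,\bar z}).
\]
The maxima are over all sizes $n\le m'\le m$ and all $z\in\Gamma^{m'}$ with
distinct entries. Let $\Fit(m)$ be the maximum, over the same sizes, of the
border complexity of $(x,y,c)\mapsto\Phi_{x,y}(\one,c)$.
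\end{definition}

In the first three quantities the displacement pattern is fixed, and any
preprocessing of it is free. Thus $\App_\Gamma$ only measures whether $V(z)^-$
possesses a representation that can be applied quickly. In $\Fit$ the nodes are
part of the input.

\begin{property}\label{pr:real}
Suppose that an algorithm over the reals, using the four operations and
comparisons, computes $A^-b$ from $u$ and $b$ in at most $\ell$ steps, for given
distinct nodes $z$. Then $\bL(\Phi_{z,\bar z})\le\ell+O(m)$. The same holds for
the other three problems.
\end{property}

\begin{proof}
One of the finitely many branches of the algorithm is followed on an open set of
inputs. This branch is a straight-line program, and its output agrees with
$A^-b$ as a rational function of the real and imaginary parts of $u$ and $b$. By
lemma \ref{le:border}(c), we may substitute $(w+\one)/2$, $(w-\one)/2i$, $c$ and
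$0$ for these four vectors, which gives $\Phi_{z,\bar z}(w,c)$. The other cases
are alike. For $\Fit$, the real and imaginary parts of $z$ are replaced by
$(x+y)/2$ and $(x-y)/2i$.
\end{proof}

\begin{definition}
A {\em support} of order $k$ is a set $E\subset\{1,\dots,k\}^2$ outside which
some invertible $k\times k$ matrix vanishes. Its cost is the border complexity of
$(M,g)\mapsto M^{-1}g$, where $M$ vanishes outside $E$ and its other entries are
inputs. Let $\Spa(s)$ be the largest cost of a support with $|E|\le s$, and
$\Den(k)$ the cost of the full support of order $k$. Let $\Spa_0(s)$ be the
largest border complexity of $g\mapsto M^{-1}g$, where $M$ is a constant
invertible matrix with at most $s$ nonzero entries.

The {\em exponent} $e(T)$ of a function $T$ is the infimum of the numbers
$a\ge1$ such that $T(m)=O(m^a)$. We put $\sigma=e(\Spa)$, $\sigma_0=e(\Spa_0)$
and $\tau=e(\Den)$.
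\end{definition}

By a {\em curve} we mean a nonempty finite union $\Gamma$ of arcs, none reduced
to a point, contained in the zero set of a nonzero real polynomial in
$\mathrm{Re}\,z$ and $\mathrm{Im}\,z$. From now on, implied constants may depend
on $\Gamma$. Let $X\subset\CC^2$ be the Zariski closure of
$\{(z,\bar z):z\in\Gamma\}$, and let $X_j$ be its irreducible components. Each
$X_j$ contains a point $(z,\bar z)$, $z\in\Gamma$, lying on no other component.
It then contains all nearby points of this form, which are uncountably many. So
$X_j$ has an irreducible equation $F_j(x,y)=0$, and $F_j$ involves both
variables. Put $F=\prod F_j$, and let $K$ be a countable subfield of $\CC$
containing the coefficients of the $F_j$.

\begin{definition}
Take two copies of $\CC$, called the left and the right vertices, and join a left
vertex $x$ to a right vertex $y$ when $F(x,y)=0$. Let $x_0$ be transcendental
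over $K$. The {\em reflection graph} $\cG$ of $\Gamma$ is the connected component
of the left vertex $x_0$. Its {\em growth} $\gamma(r)$ is the number of vertices
within distance $r$ of $x_0$.
\end{definition}

The automorphisms of $\CC$ over $K$ preserve adjacency and act transitively on
the numbers transcendental over $K$. Hence $\gamma$ depends neither on $x_0$ nor
on $K$.

\begin{property}\label{pr:graph}
Every vertex of $\cG$ is transcendental over $K$ and has at most $\deg F$
neighbors. Both partial derivatives $F_x$ and $F_y$ are nonzero at every edge of
$\cG$.
\end{property}

\begin{proof}
The polynomials $F(x,\cdot)$ and $F(\cdot,y)$ never vanish identically. This
bounds the degrees, and shows that one end of an edge is algebraic over $K$ only
if the other is. Moreover $F$ is prime to $F_x$ and to $F_y$, so the points of
$X$ where $F_xF_y=0$ are finitely many and algebraic over $K$.
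\end{proof}

\section{Upper bounds and lemniscates}
A program is called linear if each step forms a linear combination of two earlier
values. Fast multipoint evaluation is a linear program of length $O(m\log^2m)$
for $p\mapsto V(x)p$. Its coefficients are polynomials in $x$, computed without
division at the same cost, and reversing it gives a program for $V(x)^T$
\cite{BCS,Pan}. The first bound uses the familiar encoding of a program by a
sparse matrix \cite{V}.

\begin{theorem}\label{th:upper}
For some $s=O(m\log^2m)$, both $\Sol_\CC(m)$ and $\Fit(m)$ are at most
$\Spa(s)+O(s)$, and $\App_\CC(m)\le\Spa_0(s)+O(s)$.
\end{theorem}

\begin{proof}
The map $p\mapsto G_{x,y}(w)p$ has a linear program of length $O(m\log^2m)$.
Introduce one unknown for each entry of $p$ and one for each step. Write the
equation that defines each step, and $n$ further equations stating that the
output is $V(y)^Tc$. This is a square system with $O(m\log^2m)$ nonzero entries.
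It is invertible exactly when $G_{x,y}(w)$ is, and its solution contains
$\Phi_{x,y}(w,c)$. Its matrix is constant when $x$, $y$ and $w$ are. Lemma
\ref{le:border}(c) gives the three bounds.
\end{proof}

A {\em lemniscate} is a set $\{z:|R(z)|=1\}$, where $R$ is a nonconstant rational
function. Lines and circles correspond to $R$ of degree one.

\begin{theorem}\label{th:lemn}
If $\Gamma$ lies on a lemniscate, then $\Sol_\Gamma(m)$, $\App_\Gamma(m)$ and
$\Lev_\Gamma(m)$ are $O(m\log^2m)$, and these bounds are achieved by exact
programs.
\end{theorem}

\begin{proof}
Write $R=a/b$ with $a,b$ coprime. After replacing $R$ by $1/R$ if necessary,
$d=\deg a\ge\deg b$. Let $q=\lfloor n/d\rfloor$, and consider the polynomials
\[
z^ja^kb^{q-1-k},\qquad 0\le j<d,\quad 0\le k<q .
\]
They have degree less than $dq$ and are independent. Indeed, if
$\sum_kp_ka^kb^{q-1-k}=0$ with $\deg p_k<d$, then reduction modulo $a$ gives
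$p_0=0$, and one divides by $a$ and repeats. Order them with $k$ running fastest,
append $z^{dq},\dots,z^{n-1}$, and let $B$ be the matrix whose columns are the
coefficients of this basis. Products by $B$, and hence by $B^*$, cost
$O(n\log^2n)$ by halving the range of $k$.

Since $\overline{R(z_i)}=1/R(z_i)$, the entry of $H=B^*G_{z,\bar z}(w)B$ in row
$(j',k')$ and column $(j,k)$ is
\[
\sum_iw_i\,|b(z_i)|^{2q-2}\,\bar z_i^{\,j'}z_i^{\,j}\,R(z_i)^{k-k'} .
\]
Thus $H$ is a $d\times d$ array of Toeplitz blocks, bordered by fewer than $d$
rows and columns. The matrix $H-SHS^*$ is then supported on at most $2d$ rows and
$2d$ columns, which are obtained from $O(d)$ products of $H$ or $H^T$ with a
vector. The leading minors of $H$ are nonzero, since $H$ is positive definite for
$w>0$. The algorithm of Morf and of Bitmead and Anderson \cite{Morf,BA,Pan}
therefore solves a system with $H$, and produces $\det H$, in $O(n\log^2n)$
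operations. This gives $\Phi_{z,\bar z}=BH^{-1}B^*V(z)^*c$. The $i$th entry of
$h_{z,\bar z}$ is $w_i\,\partial(\log\det H)/\partial w_i$, and the gradient of a
rational function costs only a constant times more than the function \cite{BS}.
\end{proof}

Lemniscates are recognized by their graph. The following is a form of a classical
fact on finite algebraic correspondences \cite{Fr}.

\begin{theorem}\label{th:finite}
The graph $\cG$ is finite if and only if $\Gamma$ lies on a lemniscate.
\end{theorem}

\begin{proof}
Denote by $\bar R$ the function obtained by conjugating the coefficients of $R$.
If $|R|=1$ on $\Gamma$, then $R(x)\bar R(y)=1$ on $X$. So $R$ takes the same value
at all left vertices of $\cG$, which is therefore finite.

Conversely, let $\cG$ be finite. Some elementary symmetric function $\theta$ of
its left vertices is transcendental over $K$. If an automorphism of $\CC$ over $K$
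sends one vertex of $\cG$ into $\cG$, then it preserves $\cG$ and fixes $\theta$.
In particular $\theta$ is fixed by all automorphisms over $K(v)$, so that
$\theta\in K(v)$, for every vertex $v$. Write $\theta=R_1(x_0)=R_2(y_0)$, where
$y_0$ is a neighbor of $x_0$ and $R_1,R_2$ are nonconstant rational functions over
$K$. An automorphism sending $y_0$ to any other neighbor $y$ shows that
$R_2(y)=\theta$ too. Each $X_j$ contains a point $(x_0,y)$, and this point is
generic over $K$. Hence $R_1(x)=R_2(y)$ on $X$.

It follows that $\overline{R_1(z)}=\bar R_2(z)$ on $\Gamma$. The rational
functions $R_1+\bar R_2$ and $i(R_1-\bar R_2)$ are thus real on $\Gamma$ away from
finitely many points, and one of them is nonconstant. Its Cayley transform has
modulus one on $\Gamma$.
\end{proof}

\begin{example}\label{ex:ellipse}
Let $\Gamma$ be an arc of the ellipse $z=t+a/t$, $|t|=1$, where $0<a<1$. Then $X$
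is parametrized by $x(t)=t+a/t$ and $y(t)=1/t+at$. The parameter $t'=1/(at)$
satisfies $y(t')=y(t)$ and $x(t')=x(a^2t)$. So all the numbers $x(a^{2k}t)$,
$k\ge0$, lie in one connected component, and $\cG$ is infinite.
\end{example}

\section{Embedding of arbitrary linear systems}
Throughout this section $\Gamma$ is a fixed curve. The first step frees $y$ from
being the conjugate of $x$.

\begin{lemma}\label{le:free}
Let $(x_i,y_i)$, $1\le i\le m$, be any points of $X$, possibly repeated. If
$\det G_{x,y}(w)$ is not identically zero, then
\[
\bL(\Phi_{x,y})\le\Sol_\Gamma(m),\qquad \bL(h_{x,y})\le\Lev_\Gamma(m).
\]
If $\det G_{x,y}(\one)\ne0$, then $\bL(\Phi_{x,y}(\one,\cdot))\le\App_\Gamma(m)$.
\end{lemma}

\begin{proof}
The hypotheses imply $n\le m$. Choose a component $X_{j(i)}$ through each point.
The product $Y=\prod_iX_{j(i)}$ is irreducible, of dimension $m$, and defined over
$K$. Since uncountably many choices are available for each $i$, there are
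$z_i\in\Gamma$ with $(z_i,\bar z_i)\in X_{j(i)}$ that are algebraically
independent over $K$. By lemma \ref{le:border}(a), each of the three inequalities
is equivalent to polynomial equations over $\QQ$ in $(x,y)$, provided the
denominator is nonzero. These equations hold at $(z,\bar z)$ by definition of the
costs. A proper subvariety of $Y$ defined over $K$ has dimension less than $m$,
and cannot contain this point. So the equations hold on all of $Y$.
\end{proof}

The proof also shows that, when $X$ is irreducible, every set of nodes
algebraically independent over $K$ is a worst case for its size. The second step
is to imitate a weighted node by three unweighted ones.

\begin{lemma}\label{le:weights}
{\rm(a)} Let $(x_i,y_i)$, $1\le i\le m$, be points of $X$, and let $w$ be a
constant vector such that $G_{x,y}(w)$ is invertible. Then
$\bL(\Phi_{x,y}(w,\cdot))\le\App_\Gamma(3m)+O(m\log^2m)$.

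{\rm(b)} $\Sol_\CC(m)\le\Fit(3m)+O(m\log^2m)$.
\end{lemma}

\begin{proof}
In (a), we may assume that the $x_i$ are distinct, that the $y_i$ are distinct,
and that $F_xF_y\ne0$ at each point. Indeed such tuples are dense in $X^m$, and
lemma \ref{le:border}(b) applies. Let $(\phi_i(t),\tilde\phi_i(t))$ be a local
holomorphic parametrization of $X$, equal to $(x_i,y_i)$ at $t=0$, with both
derivatives nonzero there. Put
\[
\Pi(x)=\prod_i(x-x_i),\quad\tilde\Pi(y)=\prod_i(y-y_i),\quad
\kappa_i=\Pi'(x_i)\phi_i'(0),\quad
\tilde\kappa_i=\tilde\Pi'(y_i)\tilde\phi_i'(0).
\]
Let $\zeta$ be a primitive cube root of unity, and for $a=0,1,2$ set
$\alpha_{ia}=\zeta^a+\zeta^{-a}w_i/(6\kappa_i\tilde\kappa_i)$. Then
\begin{equation}\label{eq:alpha}
\sum_a\alpha_{ia}=0,\qquad
\kappa_i\tilde\kappa_i\sum_a\alpha_{ia}^2=w_i,\qquad
\sum_a\zeta^{-a}\alpha_{ia}=3 .
\end{equation}
Consider the unweighted problem with $m+n$ columns, with the $3m$ nodes
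$(\phi_i(\eps\alpha_{ia}),\tilde\phi_i(\eps\alpha_{ia}))$, and with right-hand
side entries $\zeta^{-a}c_i/(3\tilde\kappa_i)$. Regard its solution as a
polynomial $p$ of degree less than $m+n$.

Take as a basis the $m$ Lagrange polynomials of the $x_i$, followed by
$\eps^{-1}\Pi(x)x^j$, $0\le j<n$. As $\eps\to0$, the row of values of this basis
at node $(i,a)$ tends to
\[
\big(\,e_i^T,\ \ \alpha_{ia}\kappa_i\,(1,x_i,\dots,x_i^{n-1})\,\big).
\]
Use the corresponding basis in the variable $y$. By (\ref{eq:alpha}), the matrix
and the right-hand side of the system for $p$ tend in these bases to
\[
\begin{pmatrix}3I&0\\0&G_{x,y}(w)\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0\\V(y)^Tc\end{pmatrix}.
\]
The system is thus invertible for small $\eps\ne0$, and the last $n$ coordinates
of $p$ tend to $\Phi_{x,y}(w,c)$. These coordinates are $\eps$ times the
coefficients of the quotient of $p$ by the constant polynomial $\Pi$, so a linear
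program of length $O(m\log m)$ computes them. Lemmas \ref{le:free} and
\ref{le:border}(b,c) now give (a).

For (b), take $(x,y)=(z,\bar z)$, $\phi_i(t)=x_i+t$ and $\tilde\phi_i(t)=y_i+t$,
and let $w$ be an input. The $3m$ nodes are affine functions of $w$, so they can
be substituted into the map that defines $\Fit$. The entries of the transformed
system are polynomials in $\eps$, $w$ and $c$, and the same limit proves (b).
\end{proof}

The third step is the main one. It turns paths of the reflection graph into chains
of equations that copy an unknown from place to place.

\begin{definition}
A {\em wiring} of a support $E$ of order $k$ consists of a finite subtree $\cT$ of
$\cG$ together with the following data.
\begin{itemize}
\item Distinct left vertices $\xi_1,\dots,\xi_k$ and distinct right vertices
$\eta_1,\dots,\eta_k$ of $\cT$, called {\em terminals}.
\item Simple paths in $\cT$, called {\em wires}, each going from some $\xi_j$ to a
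right vertex.
\item For each $(i,j)\in E$, a wire that starts at $\xi_j$ and visits $\eta_i$.
\end{itemize}
Wires may overlap and may pass through any terminals. If they have
$l_1,l_2,\dots$ edges, the {\em size} of the wiring is $|E|+\sum_\nu(l_\nu-1)$.
\end{definition}

\begin{theorem}\label{th:wiring}
Let $E$ have a wiring of size $m$, and let $M$ vanish outside $E$. If the entries
of $M$ on $E$ are inputs, then
\begin{align}
\bL\big((M,g)\mapsto M^{-1}g\big)&\le\Sol_\Gamma(m)+O(m\log^2m),\label{eq:w1}\\
\bL\big(M\mapsto(M_{ij}(M^{-1})_{ji})_{(i,j)\in E}\big)&\le\Lev_\Gamma(m)+O(m).
\label{eq:w2}
\end{align}
If $M$ is constant and invertible, then
\begin{equation}\label{eq:w3}
\bL(g\mapsto M^{-1}g)\le\App_\Gamma(3m)+O(m\log^2m).
\end{equation}
\end{theorem}

\begin{proof}
To every vertex $v$ of $\cT$ we attach a function $\phi_v$, holomorphic near $0$,
such that $\phi_v(0)=v$, $\phi_v'(0)\ne0$, and
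\[
(\phi_v(t),\phi_{\tilde v}(t))\in X
\quad\text{for every edge with left end $v$ and right end $\tilde v$.}
\]
To do so, start with $\phi_v(t)=v+t$ at one vertex and apply the implicit function
theorem along each edge, as property \ref{pr:graph} permits. No conflict arises
since $\cT$ has no cycle. An edge and a small parameter $t$ now determine a point
of $X$.

\smallskip\noindent{\em The nodes.} Number the wires $\nu=1,2,\dots$, and let
$\eps\ne0$ be small. Let wire $\nu$ have vertices $v_0,\dots,v_l$, where $l$ is
odd. It carries two kinds of nodes $e=(x_e,y_e)$, each with a coefficient $\mu_e$.
\begin{itemize}
\item For $1\le a<l$, there is a {\em link} on the edge $v_{a-1}v_a$, with
$t=\nu\eps+\eps^5$ and $\mu_e=(-1)^a$.
\item For each $(i,j)\in E$ assigned to this wire, there is a {\em tap} on the edge
$v_{a-1}v_a$ such that $v_a=\eta_i$, with $t=\nu\eps+\eps^3$ and $\mu_e=M_{ij}$.
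\end{itemize}
There are $m$ nodes in all.

\smallskip\noindent{\em The bases.} Define left fractions and right fractions by
\[
\frac1{x-\xi_j},\quad\frac{\eps}{x-\phi_v(\nu\eps)}
\qquad\text{and}\qquad
\frac1{y-\eta_i},\quad\frac{\eps^3}{y-\phi_{\tilde v}(\nu\eps)} .
\]
Here $1\le i,j\le k$, and $v$ and $\tilde v$ run over the left and the right
interior vertices of each wire $\nu$. A wire has equally many interior vertices
on both sides, so the two families have the same cardinality $n$. For small
$\eps\neq0$, the poles of each family differ from one another and from the
corresponding coordinates of the nodes.

Take a node of wire $\nu$, let $v$ be one end of its edge, and evaluate the
fractions on the side of $v$ at this node. A fraction attached to a vertex other
than $v$ stays bounded as $\eps\to0$. So does a fraction attached to $v$ and to
another wire, because its denominator has exact order $\eps$. At most two
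fractions remain, and when they exist their exact orders are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & link, left end & tap, left end & link, right end & tap, right end\\
\hline
terminal $v$ & $\eps^{-1}$ & $\eps^{-1}$ & $\eps^{-1}$ & $\eps^{-1}$\\
vertex $v$ of wire $\nu$ & $\eps^{-4}$ & $\eps^{-2}$ & $\eps^{-2}$ & $1$\\
\hline
\end{tabular}
\end{center}
Consequently one fraction on each side dominates all the others. On the left, it
is the fraction of wire $\nu$ if $v$ is interior, and the terminal fraction if
$v=v_0$. On the right, it is the terminal fraction for a tap. For a link, whose
right end is always interior, it is the fraction of wire $\nu$.

Let $C$ be the $m\times n$ matrix of values of the left fractions, with each row
divided by its dominant entry, and define $\tilde C$ likewise on the right. Then
$C\to J$ and $\tilde C\to\tilde J$, where each row of $J$ and $\tilde J$ has a one
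at the dominant fraction and zeros elsewhere.

Let $\Pi$ be the monic polynomial whose roots are the $n$ left poles. The products
of $\Pi$ with the left fractions form a basis of the polynomials of degree less
than $n$. Let $B$ be its coefficient matrix, and define $\tilde B$ in the same way
on the right. Then
\[
V(x)B=D(\rho)C,\qquad V(y)\tilde B=D(\tilde\rho)\tilde C
\]
for constant vectors $\rho,\tilde\rho$ with no zero entry. For each $i$, choose
one tap belonging to row $i$ of $E$ and put $\beta_e=g_i$ there. Put $\beta_e=0$
at all other nodes. With $w_e=\mu_e/(\rho_e\tilde\rho_e)$ and
$c_e=\beta_e/\tilde\rho_e$, we obtain
\begin{equation}\label{eq:trans}
\begin{aligned}
\tilde B^TG_{x,y}(w)B&=\tilde C^TD(\mu)C=:H_\eps,\\
B^{-1}\Phi_{x,y}(w,c)&=H_\eps^{-1}\tilde C^T\beta,\\
h_{x,y}(w)&=\diag\{D(\mu)CH_\eps^{-1}\tilde C^T\}.
\end{aligned}
\end{equation}

\smallskip\noindent{\em The limit.} The matrix $H_\eps$ tends to
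$H_0=\tilde J^TD(\mu)J$. In the system $H_0p=\tilde J^T\beta$, unknowns correspond
to left fractions and equations to right fractions. Denote the terminal unknowns
by $p_1,\dots,p_k$. The equation of an interior right vertex of a wire involves
two links with opposite signs, and says that two consecutive unknowns of that wire
are equal. Hence all unknowns along a wire starting at $\xi_j$ equal $p_j$. The
equation of the terminal $\eta_i$ involves exactly the taps of row $i$, and so
reads
\[
\sum_jM_{ij}p_j=g_i .
\]
It follows that $H_0$ is invertible whenever $M$ is, and that the terminal part of
the solution is $M^{-1}g$. It also follows that the entry of $JH_0^{-1}\tilde J^T$
on the diagonal, at the tap of $(i,j)$, is $(M^{-1})_{ji}$.

Thus $\det H_\eps$ is not identically zero for small $\eps$. By
(\ref{eq:trans}) and Cramer's rule, the terminal part of $B^{-1}\Phi_{x,y}(w,c)$
tends to $M^{-1}g$, and the tap entries of $h_{x,y}(w)$ tend to
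$M_{ij}(M^{-1})_{ji}$.

\smallskip\noindent{\em The cost.} For fixed $\eps$, the vectors $w$ and $c$ are
formed in $O(m)$ operations. If $\Phi_{x,y}(w,c)$ is the coefficient vector of a
polynomial $f$, then the terminal part of $B^{-1}\Phi_{x,y}(w,c)$ consists of the
residues $f(\xi_j)/\Pi'(\xi_j)$. They cost one multipoint evaluation at constant
points. Lemmas \ref{le:free} and \ref{le:border}(b,c) give (\ref{eq:w1}) and
(\ref{eq:w2}). When $M$ is constant, so is $w$, and lemma \ref{le:weights}(a) in
place of lemma \ref{le:free} gives (\ref{eq:w3}).
\end{proof}

\section{Cost of MP pseudo-inverses}
It remains to construct small wirings, and to estimate the growth of particular
curves.

\begin{theorem}\label{th:main}
Let $\Gamma$ be a curve, let $s\ge2$, and suppose that
$\gamma(r)\ge(1+\deg F)s$. Then
\[
\Spa(s)\le\Sol_\Gamma(2rs)+O(rs\log^2(rs)),\qquad
\Spa_0(s)\le\App_\Gamma(6rs)+O(rs\log^2(rs)).
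\]
If $\gamma(r)\ge cr^d$ for all $r$, with $c,d>0$, then
\[
\frac d{d+1}\,\sigma\le e(\Sol_\Gamma)\le\sigma,\qquad
\frac d{d+1}\,\sigma_0\le e(\App_\Gamma)\le\sigma_0 .
\]
If $\gamma$ grows exponentially, then $O(s\log s)$ nodes suffice in the first two
inequalities, and $e(\Sol_\Gamma)=\sigma$, $e(\App_\Gamma)=\sigma_0$.
\end{theorem}

\begin{proof}
A support $E$ with $|E|\le s$ has order $k\le s$. Let $\cT$ be a breadth-first
spanning tree of the ball of radius $r$ about $x_0$. Every vertex of $\cT$ has
between $1$ and $\deg F$ neighbors in $\cT$, so each side contains at least
$\gamma(r)/(1+\deg F)\ge k$ vertices. Choose the terminals arbitrarily, and give
each $(i,j)\in E$ its own wire, namely the path from $\xi_j$ to $\eta_i$ in $\cT$.
These paths have at most $2r$ edges, so the wiring has size at most $2rs$. Theorem
\ref{th:wiring} yields the first two inequalities.

Under the two growth assumptions one can take $r=O(s^{1/d})$ and $r=O(\log s)$,
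respectively. This gives the lower bounds on the exponents, and the upper bounds
come from theorem \ref{th:upper}.
\end{proof}

For slowly growing graphs it is better to let one wire serve a whole column.

\begin{theorem}\label{th:dense}
If the curve $\Gamma$ lies on no lemniscate, then for $k\ge2$
\[
\Sol_\Gamma(5k^2)\ge\Den(k)-O(k^2\log^2k),\qquad
\Lev_\Gamma(45k^2)\ge\tfrac12k^\omega-O(k^2).
\]
In particular $e(\Sol_\Gamma)\ge\tau/2$ and $e(\Lev_\Gamma)\ge\omega/2$.
\end{theorem}

The second inequality relies on a known fact, whose proof is recalled to match our
definition of $\bL$.

\begin{lemma}\label{le:mult}
The product of two $k\times k$ matrices, $k\ge2$, has border complexity at least
$k^\omega/2$.
\end{lemma}

\begin{proof}
Let programs of length at most $\ell$ tend to the product. Choose a point at which
all of them can be executed and the limiting denominator is nonzero. Convergence
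is uniform near this point, so the Taylor terms of order two converge. By
induction along a program, these terms lie in the span of $\ell$ products of two
linear forms, since each multiplication or division introduces one such product
(this is Strassen's argument, see \cite{BCS}). Their parts that are bilinear in
the two matrices form a tensor of rank at most $2\ell$. The matrix multiplication
tensor therefore has border rank at most $2\ell$. By Bini's theorem
\cite{Bini,BCS}, this border rank is at least $k^\omega$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:dense}]
By theorem \ref{th:finite}, $\cG$ is infinite. Being connected and of bounded
degree, it contains a simple path $v_0,\dots,v_{4k-1}$ with $v_0=x_0$. Put
$\xi_j=v_{2j-2}$ and $\eta_i=v_{2k+2i-1}$. Assign all entries of column $j$ to a
single wire from $\xi_j$ to $v_{4k-1}$. This is a wiring of the full support of
size at most $5k^2$, and (\ref{eq:w1}) gives the first inequality.

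Next apply (\ref{eq:w2}) to the full support of order $3k$, and substitute
\[
M=\begin{pmatrix}I&-U&0\\0&I&-W\\ \eps\one\one^T&0&I\end{pmatrix}.
\]
For $(i,j)$ in the lower left block, the outputs divided by $\eps$ are the entries
of the upper right block of $M^{-1}$. This block tends to $UW$ as $\eps\to0$.
Lemmas \ref{le:border}(b,c) and \ref{le:mult} give the second inequality.
\end{proof}

Together with theorem \ref{th:lemn}, this has the following consequence. By
example \ref{ex:ellipse}, it already separates circles from other ellipses.

\begin{corollary}
Let $\Gamma$ be a curve. If $\tau>2$, then $e(\Sol_\Gamma)=1$ exactly when $\Gamma$
lies on a lemniscate. If $\omega>2$, the same is true of $e(\Lev_\Gamma)$.
\end{corollary}

In the next statement, a polygon is a simple closed polygonal line with no
straight angle, and $\varphi$ is Euler's function.

\begin{corollary}\label{cor:polygon}
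Let $\Gamma$ be a polygon.

{\rm(a)} If one of its angles is not in $\pi\QQ$, then $\gamma$ grows
exponentially, so that $e(\Sol_\Gamma)=\sigma$ and $e(\App_\Gamma)=\sigma_0$.

{\rm(b)} If one of its angles is $\pi p/q$ in lowest terms, then theorem
\ref{th:main} applies with $d=\varphi(q)$.

{\rm(c)} In all cases theorem \ref{th:main} applies with $d=2$.
\end{corollary}

\begin{proof}
Let $z\mapsto a\bar z+b$ be the reflection in a side. The corresponding component
of $X$ is $x=ay+b$. So $x$ and $y$ are adjacent exactly when $\bar y$ is the mirror
image of $x$ in a side, and two steps in $\cG$ apply a product of two reflections.
These products generate a group $\Lambda$ of complex affine maps, whose
coefficients may be included in $K$. Distinct elements of $\Lambda$ take distinct
values at $x_0$. Hence $\gamma(2r)$ is at least the number of elements of word
length at most $r$.

A vertex of angle $\vartheta$ contributes to $\Lambda$ the rotation about that
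vertex with multiplier $\alpha=e^{2i\vartheta}\ne1$. Rotations about two different
vertices do not commute, so their commutator is a translation $T$ by some
$\beta\ne0$. Conjugation shows that $\Lambda$ contains the translations by
$\alpha^j\beta$ for all $j$.

In case (b), the numbers $\alpha^j\beta$, $0\le j<\varphi(q)$, are independent
over the integers, which proves the assertion.

In case (a), $\alpha$ is not a root of unity. Some absolute value $\|\cdot\|$ of
$\QQ(\alpha)$ then satisfies $\|\alpha\|\ne1$. This is Kronecker's theorem if
$\alpha$ is algebraic, and is clear otherwise. Choose an integer $l$ with
$\|\alpha^l\|\ge2$. The $2^r$ sums $\sum_{j<r}b_j\alpha^{lj}$, $b_j\in\{0,1\}$, are
distinct, because the highest term of a difference outweighs all the others. Put
the origin at the vertex, and let $U(x)=\alpha^lx$. The words
$T^{b_0}UT^{b_1}U\cdots T^{b_{r-1}}U$ have length $O(r)$ and send $0$ to $\beta$
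times these sums. So the growth is exponential.

Finally, (c) follows from (a) and (b) unless all angles are odd multiples of
$\pi/2$. In that case the half-turns about three non-collinear vertices generate
two independent translations.
\end{proof}

\begin{example}\label{ex:345}
The triangle with sides 3, 4, 5 has a vertex with $\alpha=(3+4i)^2/25$. The only
roots of unity in $\QQ(i)$ are $\pm1$ and $\pm i$, so case (a) applies. Under the
hypothesis $\sigma=2$, the exponent $e(\Sol_\Gamma)$ is therefore $1$ for a circle,
at least $4/3$ for a square, at least $8/5$ for a regular pentagon, and exactly $2$
for this triangle.
\end{example}

Corners are not needed for the largest exponent to occur.

\begin{corollary}
Let $f$ be a real polynomial in two variables, of degree $q\ge3$, whose
$\binom{q+2}2$ coefficients are algebraically independent over $\QQ$. If $\Gamma$
is an arc in the zero set of $f$, then $\gamma$ grows exponentially,
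$e(\Sol_\Gamma)=\sigma$ and $e(\App_\Gamma)=\sigma_0$.
\end{corollary}

\begin{proof}
The polynomial $F(x,y)=f((x+y)/2,(x-y)/2i)$ also has algebraically independent
coefficients. It is thus irreducible, and is the equation of $X$. Let $F_0$ and
$\gamma_0$ be the equation and the growth of a convex polygon with $q$ sides and
an angle outside $\pi\QQ$. Then $\deg F_0=q$. Take a breadth-first spanning tree of
the ball of radius $r$ in the graph of this polygon. By property \ref{pr:graph} and
the implicit function theorem, the tree persists, with distinct vertices, when its
root and the coefficients of $F_0$ are slightly perturbed. Choose the perturbed
values algebraically independent over $\QQ$. An automorphism of $\CC$ sends them to
$x_0$ and the coefficients of $F$, and carries the tree into $\cG$. Hence
$\gamma(r)\ge\gamma_0(r)$ for all $r$, and corollary \ref{cor:polygon}(a) and
theorem \ref{th:main} apply.
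\end{proof}

The last result concerns ordinary polynomial fitting, with no weights and no
prescribed curve.

\begin{corollary}
The computation of $V(z)^-b$ from arbitrary distinct complex nodes $z$ and from
$b$ has border complexity exponent $e(\Fit)=\sigma$.
\end{corollary}

\begin{proof}
Let $\Gamma$ be the triangle of example \ref{ex:345}. By lemma
\ref{le:weights}(b) and theorem \ref{th:upper},
\[
\sigma=e(\Sol_\Gamma)\le e(\Sol_\CC)\le e(\Fit)\le\sigma.\qedhere
\]
\end{proof}

\section{Concluding remarks}
Displacement rank one, with a diagonal matrix and a shift as pattern, is enough to
invert a square matrix in nearly linear time. For the MP inverse it gives no
advantage in exponent over general sparse systems, even when the pattern is fixed
and its spectrum lies on a triangle. This does not contradict the bounds of
\cite{C95,HH}, which require structure for the adjoint or a symmetry. It shows what
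would follow from removing those requirements. A nearly linear exact algorithm
would give $\sigma=1$. Even the existence of representations of $V(z)^-$ applicable
in nearly linear time, by displacement generators or by any other means, would give
$\sigma_0=1$.

The lower bounds have two limitations. First, they are relative to other problems.
By theorem \ref{th:upper} this is hard to avoid, since a proof that
$e(\Sol_\Gamma)>1$ for a single curve would prove $\sigma>1$. Second, they concern
programs whose length does not depend on the accuracy. The embedding passes through
points of $X$ that are not of the form $(z,\bar z)$, so it says nothing about
iterative or hierarchical methods whose cost grows with the number of digits
requested.

The exponent is left undetermined between the two extremes of finite graphs and
exponential growth. In particular, we do not know whether an ellipse or a square
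admits an exact subquadratic algorithm.

\end{document}
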